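\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\En}{\mathcal E}
\newcommand{\K}{\mathcal K}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Restarted Accelerated Wasserstein Natural Gradient Flow for Ground States:\\
A Sharp Global Rate on the Torus without Geodesic Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated Wasserstein natural gradient methods are used to minimize the energy of a Schr\"odinger operator, although this energy is not geodesically convex and the flow is singular where the density vanishes. We study the version in which friction is implemented by resetting the momentum at Poisson times of rate $\alpha$. On the torus of any dimension, with a bounded or many-body Coulomb potential, it converges to the nodeless ground state from every density of finite energy. The expected energy error after $k$ resets is $\mathcal O(q^k)$, where $q=(\alpha^2+2g^2)/(\alpha^2+4g^2)$ and $g$ is the spectral gap, and $q$ is optimal. For $\alpha=2g$ the rate in time is of order $g$, against $g^2$ for the linearized Wasserstein gradient flow. The prefactor necessarily depends on the potential. For Schr\"odinger operators with a positive, gapped ground state on general domains, we also prove a dimension-free bound on the same time scale, up to logarithms, for a weaker error: that of the mixed distribution. Finally, the flow never amplifies the errors made in projecting it onto a parametric model.
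\end{abstract}

\noindent\textbf{\textit{Keywords---}} Natural gradient, Wasserstein metric, Accelerated flow, Variational Monte Carlo, Strichartz estimates

\section{Introduction}
We consider the variational Monte Carlo (VMC) problem
\begin{equation}\label{eq:problem}
\min_{\theta\in\R^p}L(\rho_\theta),\qquad
L(\rho)=\langle\sqrt\rho,H\sqrt\rho\rangle=\int_\Omega\Big(\frac12|\nabla\sqrt\rho|^2+U\rho\Big),
\end{equation}
where $H=-\frac12\Delta+U$ and $\rho_\theta$ is a parametric probability density. Among all densities, $L$ is minimized by $\rho^*=(\psi^*)^2$, where $\psi^*$ is the positive ground state. Since $L$ sees only $\sqrt\rho$, this is the bosonic problem, or the fermionic problem on a fixed nodal domain.

Li, Zhu, Xie and Wen \cite{LZXW} treat such problems in two stages. They write an accelerated Riemannian gradient (ARG) flow on the space of densities, and then project it onto the parameters. In their VMC experiments the Wasserstein version clearly improves on the method without momentum. Their convergence theorem does not explain this, for three reasons. It takes a global trajectory as given. It assumes geodesic convexity, which fails for \eqref{eq:problem}. And it does not account for the projection. We address all three points for the restarted form of their flow.

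\subsection{Literature Review}
Accelerated flows and algorithms in Wasserstein space are analyzed in \cite{WangLi,CLTW,LZXW,TLG,Nylof,Ushiyama,Monmarche}. The accelerated rates there rest on geodesic convexity. In Euclidean space, friction can be replaced by resets of the velocity \cite{TPL}. Fu and Wibisono \cite{FW} prove that resets at Poisson times give accelerated rates for convex objectives, and we take this device from them.

The Wasserstein gradient flow of $L$ underlies Wasserstein quantum Monte Carlo \cite{WQMC}. In analysis it is known as the quantum drift-diffusion equation. It converges exponentially when $\rho^*$ is strongly log-concave \cite{GST}. For $U=0$ it contracts the Hellinger distance; see \cite{Fischer,MSS}.

The undamped second-order flow of $L$ is Schr\"odinger's equation in Madelung's variables \cite{vR}. With friction it is Kostin's Schr\"odinger--Langevin equation \cite{Kostin}. Antonelli and Marcati \cite{AM} construct weak solutions of a related fluid system by alternating Schr\"odinger evolution with damping of the phase. Long-time results for equations of this type include stability near plane waves \cite{CF} and results for non-vanishing densities in dimensions one and two \cite{AMZ,Zheng}. Random real-time evolution is used in \cite{Martyn} to improve the observables of a trained state, but it leaves the energy unchanged. We know of no published accelerated rate for \eqref{eq:problem} in the Wasserstein metric from general initial data.

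\subsection{Our Contributions}
Let $g$ be the spectral gap of $H$, $\alpha$ the reset rate, and $\rho_k$ the density after $k$ resets.
\begin{itemize}
\item \emph{A sharp global rate} (Theorem \ref{thm:main}). On the torus of any dimension, for bounded or many-body Coulomb potentials and every initial density of finite energy,
\[
\E\,[L(\rho_k)-L(\rho^*)]\le C\Big(\frac{\alpha^2+2g^2}{\alpha^2+4g^2}\Big)^k\big(L(\rho_0)-L(\rho^*)\big).
\]
The initial density may vanish and may be far from $\rho^*$. The factor is optimal. It equals the factor for a Euclidean quadratic with strong convexity $g^2$ \cite[Example 2]{FW}, and $g^2$ is the smallest eigenvalue of the Wasserstein Hessian at $\rho^*$. So neither nonconvexity nor vacuum affects the exponent. They do affect $C$, which depends on $H$, $\alpha$ and a bound on the initial energy, and can be very large (Remark \ref{rem:tunnel}).

\item \emph{A dimension-free bound} (Theorem \ref{thm:free}). Whenever $H$ has a positive ground state and a gap, as for neutral molecules in $\R^{3N}$, we control the mixed distribution, which is proportional to $\sqrt{\rho_k\rho^*}$. On average over $k$ it is $\varepsilon$-close to $\rho^*$ after time $g^{-1}\varepsilon^{-2}$, up to logarithms of $\varepsilon$ and of the initial overlap. The constants are absolute. This error is weaker than the error of $\rho_k$ itself.

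\item \emph{Control of the projection} (Proposition \ref{prop:proj} and Theorem \ref{thm:param}). Residuals of the parametric scheme accumulate at most additively, for any parametrization. In the setting of Theorem \ref{thm:main}, residuals of size $\eta$ contribute an error $\mathcal O(\eta)$ uniformly in time, provided the energy stays bounded.
\end{itemize}
The main difficulty is that a state close to $\psi^*$ in energy need not be close pointwise, and a reset is strongly nonlinear wherever it is not. We use the Bourgain--Demeter estimate \cite{BD} to show that, at a random time, this region carries a negligible share of the error.

\subsection{Notation}
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$, and $\T^d=(\R/2\pi\Z)^d$. Subscripts $t$ and $k$ refer to time and to the number of resets. The total variation distance is $\TV(\rho,\rho')=\frac12\int|\rho-\rho'|$. Constants $C$ may change from line to line.

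\subsection{Organization}
Section \ref{sec:flow} defines the flow and Section \ref{sec:param} its parametric version. The theorems and their proofs are in Section \ref{sec:theory}.

\section{A Continuous-time Model for the Ground State Problem}\label{sec:flow}

\subsection{Background on the energy}
\begin{assumption}\label{as:gen}
$\Omega$ is $\T^d$, or a connected open subset of $\R^d$ with Dirichlet conditions. The potential is real, $U_+$ is locally integrable, and $U_-$ is form-bounded by $-\frac12\Delta$ with relative bound less than one. The bottom of the spectrum of $H$ is a simple eigenvalue, at distance $g>0$ from the rest, with a normalized eigenfunction $\psi^*>0$ a.e.
\end{assumption}
This covers neutral atoms and molecules without symmetry restriction \cite[Chapter XIII]{RS}. The sharp rate is proved in the following setting.

\begin{assumption}\label{as:torus}
$\Omega=\T^d$, and either $U\in L^\infty$, or $d=3N$ and
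\[
U(x)=U_0(x)+\sum_{i<j}c_{ij}V(x_i-x_j)+\sum_{i,l}c'_{il}V(x_i-R_l),\qquad V(y)=\frac{\chi_0(y)}{|y|}.
\]
Here $U_0\in L^\infty$, the sums are finite with real coefficients, and $\chi_0$ is a smooth cutoff on $\T^3$ that equals one near the origin.
\end{assumption}
The periodic Coulomb potential differs from $V$ by a bounded function, so it is included. We recall three standard consequences of Assumption \ref{as:torus}.
\begin{enumerate}
\item Hardy's inequality gives $\|Uv\|\le C\|v\|_{H^1}$. Hence $H$ has domain $H^2$, form domain $H^1$ and compact resolvent.
\item Eigenfunctions are Lipschitz. Indeed, as in \cite{HHS}, a linear combination $J$ of the functions $\chi_0(y)|y|$, with $y=x_i-x_j$ or $y=x_i-R_l$, makes $\frac12\Delta J-U$ bounded. If $\varphi$ is an eigenfunction, then $e^{-J}\varphi$ solves an equation with principal part $\Delta$ and bounded coefficients, so it is $C^1$.
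\item Harnack's inequality for that equation gives $\min\psi^*>0$, and Assumption \ref{as:gen} holds.
\end{enumerate}

Adding a constant to $U$ changes none of the densities below. \emph{We therefore normalize $L(\rho^*)=0$}, so that $H\psi^*=0$. The method does not need to know this constant. Put
\[
\En(v)=\langle v,Hv\rangle,\qquad B(v)=\langle\psi^*,v\rangle,\qquad D(v)=\|v-B(v)\psi^*\|^2,
\]
and let $\K_A=\{a\ge0:\|a\|=1,\ \En(a)\le A\}$. For $a\in\K_A$ we have $0<B(a)\le1$ and
\begin{equation}\label{eq:D}
D(a)=1-B(a)^2,\qquad D(a)\le\|a-\psi^*\|^2\le2D(a).
\end{equation}

\begin{remark}[No geodesic convexity]
Take $\Omega=\T$ and $U=0$, and displace $\rho$ by $x\mapsto x+s\varphi(x)$. With $h=\rho'/\rho$ and $\zeta=\varphi'$, the energy is $\frac18\int\rho\,\big(\frac{h}{1+s\zeta}-\frac{s\zeta'}{(1+s\zeta)^2}\big)^2$. Its second derivative at $s=0$ is
\[
\frac14\int\rho\,\big[(\zeta'+3h\zeta)^2-6h^2\zeta^2\big].
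\]
For $\rho\propto2+\cos nx$ and $\zeta=\rho^{-3}\cos x$, this tends to $-\infty$ as $n\to\infty$, while $\varphi$ can be kept bounded. So $L$ is not even geodesically semiconvex.
\end{remark}

\begin{remark}[The rate without momentum]\label{rem:hess}
Since $H(\psi^*\Phi)=-\nabla\cdot(\rho^*\nabla\Phi)/(2\psi^*)$, the tangent vector $-\nabla\cdot(\rho^*\nabla\Phi)$ changes $\sqrt{\rho^*}$ by $\delta=H(\psi^*\Phi)$. Its squared Wasserstein length is $2\langle\delta,H^{-1}\delta\rangle$, and the second variation of $L$ is $2\langle\delta,H\delta\rangle$. The smallest ratio of the two is $g^2$. The linearized gradient flow is $\partial_t\delta=-H^2\delta$, whose slowest mode loses energy at rate $2g^2$. Acceleration therefore means a rate of order $g$.
\end{remark}

\subsection{The accelerated flow with restarts}
The Wasserstein ARG flow of \cite{LZXW} with $\beta_t=0$, the choice in their VMC experiments, and with $\alpha_t=\alpha$, $\gamma_t=1$, is
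\begin{equation}\label{eq:ARG}
\partial_t\rho_t+\nabla\cdot(\rho_t\nabla\Phi_t)=0,\qquad
\partial_t\Phi_t+\alpha\Phi_t+\frac12|\nabla\Phi_t|^2+\frac{H\sqrt{\rho_t}}{\sqrt{\rho_t}}=0,
\end{equation}
with $\Phi_0=0$. We remove the term $\alpha\Phi_t$ and instead reset $\Phi_t$ to zero at the times of a Poisson process of rate $\alpha$. The mean change of $\Phi_t$ caused by resets is then $-\alpha\Phi_t\,dt$.

To continue the flow through zeros of $\rho_t$, set $\psi=\sqrt\rho\,e^{i\Phi}$. Where $\rho>0$, direct differentiation gives Madelung's identity
\begin{equation}\label{eq:madelung}
\partial_t\psi+iH\psi=\Big(\frac{r_1}{2}+ir_2\Big)\psi,\qquad
\begin{cases}
r_1=\partial_t\log\rho+\nabla\log\rho\cdot\nabla\Phi+\Delta\Phi,\\[2pt]
r_2=\partial_t\Phi+\frac12|\nabla\Phi|^2+H\sqrt\rho/\sqrt\rho .
\end{cases}
\end{equation}
Between resets the equations are $r_1=r_2=0$, so $\psi$ solves the linear Schr\"odinger equation. A reset replaces $\psi$ by $|\psi|$.

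Accordingly, let $\tau_1,\tau_2,\dots$ be independent exponential variables of rate $\alpha$, and let $t_k=\tau_1+\dots+\tau_k$. The \emph{restarted ARG flow} is
\begin{equation}\label{eq:flow}
a_0=\sqrt{\rho_0},\qquad a_{k+1}=T_{\tau_{k+1}}a_k,\qquad T_\tau a:=|e^{-i\tau H}a|.
\end{equation}
We write $\rho_k=a_k^2$. For $t_k\le t<t_{k+1}$ we put $\psi_t=e^{-i(t-t_k)H}a_k$ and $\rho_t=|\psi_t|^2$.

\begin{proposition}\label{prop:basic}
Under Assumption \ref{as:gen}, $T_\tau$ maps $\K_A$ into itself for every $\tau$. For $a\in\K_A$ and $v,v'\in L^2$,
\[
\En(T_\tau a)\le\En(a),\qquad B(T_\tau a)\ge B(a),\qquad \|T_\tau v-T_\tau v'\|\le\|v-v'\|.
\]
If $a_0\in\K_A$, the flow exists for all time and moves mass by transport: $\partial_t\rho_t+\nabla\cdot j_t=0$ in distributions, with $\int|j_t|^2/\rho_t\le2A$.
\end{proposition}
The proof is given in Section \ref{sec:props}.

\section{A Scheme on the Parameter Space}\label{sec:param}
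The second stage of \cite{LZXW} chooses $\dot\theta$ to minimize $\E_{\rho_\theta}[r_1^2]$, estimated from samples. Combining it with restarts gives Algorithm \ref{alg}.

\begin{algorithm}[htbp]
\caption{Restarted accelerated Wasserstein natural gradient method}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Initial parameters $\theta_0$ and reset rate $\alpha$.
\FOR{$k=0,1,\dots$}
\STATE Draw $\tau_{k+1}$ from the exponential law of rate $\alpha$. Set $\theta=\theta_k$ and $\Phi=0$.
\STATE For time $\tau_{k+1}$, integrate, possibly approximately, the equation $r_2=0$ together with
\[
\E_{\rho_\theta}\big[\partial_\theta\log\rho_\theta\,\partial_\theta\log\rho_\theta^\top\big]\,\dot\theta
=\E_{\rho_\theta}\big[(\partial_\theta\nabla\log\rho_\theta)\,\nabla\Phi\big].
\]
\STATE Let $\theta_{k+1}$ be the final value of $\theta$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Errors from the model, from sampling and from time stepping all appear in the residuals $r_1,r_2$ of the computed path. We measure their effect by the smallest $\eta$ for which
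\begin{equation}\label{eq:eta}
\big\|\sqrt{\rho_{\theta_{k+1}}}-T_{\tau_{k+1}}\sqrt{\rho_{\theta_k}}\big\|\le\eta\,\tau_{k+1}\qquad\text{for all }k.
\end{equation}

\begin{proposition}\label{prop:proj}
Let Assumption \ref{as:gen} hold.
\begin{enumerate}
\item[(a)] Suppose that on each $[t_k,t_{k+1}]$ we have $\rho_{\theta_t}>0$, the path $\sqrt{\rho_{\theta_t}}e^{i\Phi_t}$ is $C^1$ in $L^2$ and continuous in the domain of $H$, and
$\frac14\E_{\rho_{\theta_t}}[r_1^2]+\operatorname{Var}_{\rho_{\theta_t}}(r_2)\le\eta^2$. Then \eqref{eq:eta} holds.
\item[(b)] If \eqref{eq:eta} holds and $\rho_0=\rho_{\theta_0}$, then $\|\sqrt{\rho_{\theta_k}}-\sqrt{\rho_k}\|\le\eta\,t_k$ for all $k$.
\end{enumerate}
\end{proposition}
This justifies projecting a Wasserstein flow with the Fisher information matrix, as is done in \cite{WQMC,LZXW}. The least squares problem measures the residual in exactly the norm in which the flow is nonexpansive.

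\section{Theoretical Analysis}\label{sec:theory}

\subsection{Proofs of Propositions \ref{prop:basic} and \ref{prop:proj}}\label{sec:props}
\begin{proof}[Proof of Proposition \ref{prop:basic}]
The group $e^{-i\tau H}$ preserves $L^2$ distances, $\En$ and $B$. The modulus preserves the norm and is $1$-Lipschitz on $L^2$. Also $B(|\psi|)\ge|B(\psi)|$, because $\psi^*>0$. With $j=\im(\bar\psi\nabla\psi)$ we have $|\nabla\psi|^2=|\nabla|\psi||^2+|j|^2/|\psi|^2$ a.e., where the quotient is zero on $\{\psi=0\}$. Hence
\[
\En(\psi)=\En(|\psi|)+\frac12\int\frac{|j|^2}{|\psi|^2}.
\]
This gives the energy inequality and the bound on $j_t$. Testing the Schr\"odinger equation against $\varphi\psi_t$, with $\varphi\in C_c^\infty$, gives the continuity equation between resets. It holds for all times because a reset does not change $\rho_t$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:proj}]
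Adding a function of $t$ to $\Phi_t$, we may assume that $r_2$ has mean zero. By \eqref{eq:madelung}, the path $\psi=\sqrt{\rho_{\theta_t}}e^{i\Phi_t}$ then satisfies $\|\partial_t\psi+iH\psi\|\le\eta$. By Duhamel's formula its endpoint is within $\eta\tau_{k+1}$ of $e^{-i\tau_{k+1}H}\sqrt{\rho_{\theta_k}}$. Taking moduli proves (a). Part (b) follows by induction, since $T_\tau$ is nonexpansive.
\end{proof}

\subsection{Non-concentration of small perturbations}
Assumption \ref{as:torus} holds in this subsection. We show that a Schr\"odinger wave that is small in $L^2$ and bounded in $H^1$ keeps only a small fraction of its mass and energy where its amplitude is large. For free waves and the $L^2$ norm, this would follow from uniform square integrability, which is posed as a conjecture for $d\ge2$ in \cite{BZ}. The energy bound lets us avoid that conjecture.

We use the Strichartz estimate of Bourgain and Demeter \cite[Theorem 2.4]{BD}. Let $p=2(d+2)/d$, let $\nu>0$, and let $I$ be a unit interval. If $\hat\varphi$ is supported in a cube of side $M\ge1$, then
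\begin{equation}\label{eq:BD}
\|e^{it\Delta/2}\varphi\|_{L^p(I\times\T^d)}\le C_{d,\nu}M^\nu\|\varphi\|.
\end{equation}
By Galilean invariance the centre of the cube is arbitrary. For a weight $w\ge0$ on $\R\times\T^d$, define
\[
[w]=\sup_{|I|=1}\ \sup_{\|\varphi\|=1}\int_I\int w\,|e^{it\Delta/2}\varphi|^2 .
\]

\begin{lemma}\label{lem:free}
Let $\vartheta=\min\{1,4/(d+2)\}$.
\begin{enumerate}
\item[(a)] If $0\le W\le1$, $\|W(t)\|\le\varepsilon\le1$ and $\|\nabla W(t)\|\le A$ for all $t$, then $[W]\le C(d,A)\,\varepsilon^{\vartheta/2}$.
\item[(b)] $[\,|U|^{5/4}]<\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Fatou's lemma we may take $\varphi$ to be a trigonometric polynomial. Write $v=e^{it\Delta/2}\varphi$.

(a) Let $W=\sum_MW_M$, $M=1,2,4,\dots$, be a smooth Littlewood--Paley decomposition in $x$. Then $W_M$ has frequencies of size at most $2M$, $\|W_M(t)\|_\infty\le C$, and $\|W_M(t)\|\le C\min\{\varepsilon,M^{-1}\}$. Put $r=(d+2)/2$, so that $1/r+2/p=1$. H\"older's inequality gives
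\[
\|W_M(t)\|_{L^r}\le C\min\{\varepsilon,M^{-1}\}^\vartheta .
\]
Tile $\Z^d$ by cubes $Q$ of side $M$, and let $v_Q$ be the corresponding pieces of $v$. For each $Q$, the integral $\int W_Mv_Q\overline{v_{Q'}}\,dx$ vanishes for all but a bounded number of $Q'$. By H\"older's inequality and \eqref{eq:BD} with $\nu=\vartheta/4$,
\[
\Big|\int_I\int W_M|v|^2\Big|\le C\|W_M\|_{L^r(I\times\T^d)}\sum_Q\|v_Q\|_{L^p(I\times\T^d)}^2
\le CM^{\vartheta/2}\min\{\varepsilon,M^{-1}\}^\vartheta\|\varphi\|^2 .
\]
The sum over $M$ is at most $C\varepsilon^{\vartheta/2}\|\varphi\|^2$.

(b) It suffices to treat $w(x)=V_1(x_i-x_j)$ and $w(x)=V_1(x_i-R_l)$, where $V_1(y)=\chi_0(y)|y|^{-5/4}$. On $\Z^3$ we have $|\hat V_1(m)|\le C(1+|m|)^{-7/4}$. Integrating over a period,
\[
\int_0^{4\pi}\!\!\int w|v|^2=C\sum_{|\xi|=|\xi'|}\hat w(\xi'-\xi)\,\hat\varphi(\xi)\overline{\hat\varphi(\xi')} .
\]
In the first case, a nonzero term has $\xi'_i=\xi_i+m$ and $\xi'_j=\xi_j-m$, with the other components equal. The condition $|\xi|=|\xi'|$ then reads $|m|^2+m\cdot(\xi_i-\xi_j)=0$. In the second case it reads $|m|^2+2m\cdot\xi_i=0$. So for fixed $\xi$, the vector $m$ lies on a sphere in $\R^3$.

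Any sphere contains at most $CM^{5/3}$ lattice points with $|m|\le M$, by Jarn\'ik's argument \cite{Jarnik}. Indeed, if $n\ge3$ of these points lie in one horizontal plane, they are the vertices of a convex polygon of perimeter at most $2\pi M$. Its edges are distinct integer vectors, so $n^{3/2}\le CM$. There are at most $2M+1$ such planes.

Since $5/3<7/4$, the sum of $(1+|m|)^{-7/4}$ over the lattice points of a sphere is bounded independently of the sphere. Schur's test completes the proof.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $\|\delta\|_{H^1}\le A$ and $\varepsilon=\|\delta\|\le1$. Put $u(t)=e^{-itH}\delta$, $W=\min\{1,|u|\}$ and $\kappa=\vartheta/4$. Then, with $C=C(H,A)$,
\[
\int_0^1\!\!\int W|u|^2\le C\varepsilon^\kappa\|\delta\|^2,\qquad
\int_0^1\!\!\int W|\nabla u|^2\le C\varepsilon^\kappa\|\delta\|_{H^1}^2 .
\]
\end{lemma}
\begin{proof}
We use Bourgain's norms \cite{Bourgain}. For $v$ on $\R\times\T^d$ with space-time Fourier transform $\hat v(\omega,\xi)$, let
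\[
\Lambda=1+\big|\omega+|\xi|^2/2\big|,\qquad \|v\|_{(b)}=\|\Lambda^b\hat v\|_{L^2}.
\]
For $\lambda=1,2,4,\dots$, let $v_\lambda$ be the part of $v$ with $\lambda\le\Lambda<2\lambda$. Fix $b=9/20$.

\emph{Step 1: transfer of the free estimates.} For every weight $w$,
\begin{equation}\label{eq:transfer}
\iint w|v_\lambda|^2\le C\,[w]\,\lambda\,\|v_\lambda\|_{(0)}^2 .
\end{equation}
To see this, suppose first that $\omega+|\xi|^2/2\in[j,j+1]$ on the support of $\hat v$. Then $v=e^{ijt}e^{it\Delta/2}\varphi(t)$ with $\|\varphi\|_{H^1(\R;L^2)}\le C\|v\|_{(0)}$. On $I=[n,n+1]$ write $\varphi(t)=\varphi(n)+\int_n^t\varphi'$. Minkowski's inequality gives $\int_I\int w|v|^2\le C[w]\,\|\varphi\|^2_{H^1(I;L^2)}$. Summing over $n$ gives $\iint w|v|^2\le C[w]\|v\|_{(0)}^2$. In general $v_\lambda$ is an orthogonal sum of $\mathcal O(\lambda)$ such functions, and \eqref{eq:transfer} follows by Cauchy--Schwarz.

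We apply this twice. First, H\"older's inequality and Lemma \ref{lem:free}(b) give $\iint|U||v_\lambda|^2\le C\lambda^{4/5}\|v_\lambda\|_{(0)}^2$. As $b>2/5$, summation over $\lambda$ yields $\||U|^{1/2}v\|_{(0)}\le C\|v\|_{(b)}$. By duality,
\begin{equation}\label{eq:U}
\|Uv\|_{(-b)}\le C\|v\|_{(b)} .
\end{equation}
Second, $\|(1+H)^{1/2}u(t)\|$ is conserved and is equivalent to $\|u(t)\|_{H^1}$, so Lemma \ref{lem:free}(a) applies to $W$. The geometric mean of \eqref{eq:transfer} and the trivial bound from $W\le1$ is $\iint W|v_\lambda|^2\le C([W]\lambda)^{1/2}\|v_\lambda\|^2_{(0)}$. As $b>1/4$, this gives
\begin{equation}\label{eq:W}
\iint W|v|^2\le C\varepsilon^\kappa\|v\|_{(b)}^2\qquad\text{for all }v.
\end{equation}

\emph{Step 2: the solution with a potential.} Let $\chi\in C_c^\infty(\R)$, $\phi\in H^1$ and $v=\chi(t)e^{-itH}\phi$. Then
\[
\big(i\partial_t+\tfrac12\Delta\big)v=Uv+i\chi'e^{-itH}\phi .
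\]
By Hardy's inequality the right side is in $L^2$, and
\begin{equation}\label{eq:one}
\|v\|_{(1)}\le C\|\phi\|_{H^1}.
\end{equation}
The same equation and \eqref{eq:U} give $\|v\|_{(1-b)}\le C\|\phi\|+C\|v\|_{(b)}$. Since $b<1-b$, the last term is at most $\frac12\|v\|_{(1-b)}+C\|v\|_{(0)}$. These norms are finite by \eqref{eq:one}, so
\begin{equation}\label{eq:b}
\|v\|_{(b)}\le C\|\phi\|.
\end{equation}
By density this holds for all $\phi\in L^2$.

\emph{Step 3: the gradient.} For $\phi\in H^2$ we have $\partial_tv=\chi'e^{-itH}\phi-i\chi e^{-itH}H\phi$. Hence \eqref{eq:b} gives $\|(1+|\omega|)\Lambda^b\hat v\|_{L^2}\le C\|(1+H)\phi\|$. Interpolation with \eqref{eq:b} yields
\[
\|(1+|\omega|)^{1/2}\Lambda^b\hat v\|_{L^2}\le C\|(1+H)^{1/2}\phi\|\le C\|\phi\|_{H^1}.
\]
Moreover $|\xi|^2\Lambda^{2b}\le2|\omega|\Lambda^{2b}+2\Lambda^2$. Together with \eqref{eq:one}, this gives $\|\nabla v\|_{(b)}\le C\|\phi\|_{H^1}$.

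Now take $\phi=\delta$ and $\chi=1$ on $[0,1]$, and apply \eqref{eq:W} to $v$ and to $\nabla v$.
\end{proof}

\subsection{The sharp global rate}
In this subsection $X$ denotes either $D$ or $\En$. Both are squares of seminorms that vanish at $\psi^*$, and neither increases under $T_\tau$ on $\K_A$. For $a\in\K_A\setminus\{\psi^*\}$ and $\delta=a-B(a)\psi^*$, we compare the true and the linearized contraction ratios
\[
Y_X(\tau)=\frac{X(T_\tau a)}{X(a)},\qquad
Y_X^\circ(\tau)=\frac{X(\cos(\tau H)\delta)}{X(\delta)}=\int\cos^2(\lambda\tau)\,\mu_X(d\lambda).
\]
Here $\mu_X$ is a probability measure on $[g,\infty)$ given by the spectral theorem. Both ratios lie in $[0,1]$. Below, $\tau$ is exponential of rate $\alpha$.

\begin{lemma}\label{lem:step}
Under Assumption \ref{as:torus}, $\E|Y_X-Y_X^\circ|\le C\,D(a)^s$, where $s=\kappa/4$ and $C=C(H,\alpha,A)$.
\end{lemma}
\begin{proof}
If $B=B(a)<1/2$, then $D(a)>3/4$ and the claim is trivial. Otherwise let
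\[
u=e^{-i\tau H}\delta,\qquad \psi=B\psi^*+u,\qquad R=|\psi|-\re\psi,\qquad W=\min\{1,|u|\}.
\]
Then $T_\tau a=B\psi^*+\cos(\tau H)\delta+R$. The triangle inequality for $X^{1/2}$ gives
\begin{equation}\label{eq:YY}
|Y_X-Y_X^\circ|\le2\big(X(R)/X(\delta)\big)^{1/2}.
\end{equation}
Put $\sigma=\psi/|\psi|$, with $\sigma=0$ where $\psi=0$. Since $B\psi^*$ is bounded below,
\[
|\sigma-1|\le\min\{2,\,2|u|/(B\psi^*)\}\le CW,\qquad 1-\re\sigma\le|\sigma-1|^2\le CW^2 .
\]
We also have
\[
R=|\psi|(1-\re\sigma),\qquad \nabla R=(\re\sigma-1)B\nabla\psi^*+\re\big((\bar\sigma-1)\nabla u\big).
\]
Because $\psi^*$ is Lipschitz and $(1+|u|)W\le2|u|$, it follows that
\[
|R|^2\le CW|u|^2,\qquad |\nabla R|^2\le CW\big(|u|^2+|\nabla u|^2\big).
\]
From $\En(\delta)\ge g\|\delta\|^2$ we get $\|e^{-itH}\delta\|_{H^1}^2\le C\En(\delta)\le CA$ for all $t$. Apply Lemma \ref{lem:conc} on each interval $[n,n+1]$ and sum with the weights $\alpha e^{-\alpha n}$. As $D(R)\le\|R\|^2$ and $\En(R)\le C\|R\|_{H^1}^2$, we obtain
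\[
\E X(R)\le C\,D(a)^{\kappa/2}X(\delta).
\]
The claim follows from \eqref{eq:YY} and Jensen's inequality.
\end{proof}

The next lemma shows that the time spent away from $\psi^*$ has tails lighter than any exponential. This is why that phase does not affect the rate.

\begin{lemma}\label{lem:enter}
Let Assumption \ref{as:gen} hold and let $H$ have compact resolvent. Fix $A,\gamma>0$ and $p_0\in(0,1)$, and put $k_*=\inf\{k:D(a_k)\le\gamma\}$. There is $C$ such that $\PP(k_*>k)\le Cp_0^k$ for all $k$ and all $a_0\in\K_A$.
\end{lemma}
\begin{proof}
The set $\K=\{a\in\K_A:D(a)\ge\gamma\}$ is compact in $L^2$. Consider the gain in overlap,
\[
h(a,\tau)=B(T_\tau a)-B(a)=\big\langle\psi^*,\,|e^{-i\tau H}a|-\re(e^{-i\tau H}a)\big\rangle\ge0 .
\]
If it vanishes, then $e^{-i\tau H}a$ is real, so $\sin(\tau H)a=0$. Each $a\in\K$ has a nonzero component in an eigenspace with some eigenvalue $\lambda>0$, and this forces $\lambda\tau\in\pi\Z$. Thus $h(a,\tau)>0$ almost surely, and there is $c_a>0$ with $\PP(h(a,\tau)<3c_a)\le p_0/2$.

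The function $h$ is $2$-Lipschitz in $a$, uniformly in $\tau$. Covering $\K$ by finitely many balls with centres $a$ and radii $c_a$, we find $c>0$ such that $\PP(h(a,\tau)<c)\le p_0/2$ for all $a\in\K$.

On the event $\{k_*>k\}$, the first $k$ steps all start in $\K$. At most $1/c$ of them gain $c$ or more, because $B\le1$. A union bound over the set of the other steps gives $\PP(k_*>k)\le2^k(p_0/2)^{k-1/c}$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:torus} hold, let $\alpha,A>0$, and put
\[
q=\frac{\alpha^2+2g^2}{\alpha^2+4g^2}.
\]
There is $C=C(H,\alpha,A)$ such that, for every density with $L(\rho_0)-L(\rho^*)\le A$ and every $k$, the restarted ARG flow satisfies
\begin{align}
\E\,[L(\rho_k)-L(\rho^*)]&\le Cq^k\,\big(L(\rho_0)-L(\rho^*)\big),\label{eq:rateE}\\
\E\,\|\sqrt{\rho_k}-\sqrt{\rho^*}\|^2&\le Cq^k\,\|\sqrt{\rho_0}-\sqrt{\rho^*}\|^2.\label{eq:rateD}
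\end{align}
Neither statement holds with a smaller $q$. Moreover, almost surely,
\begin{equation}\label{eq:as}
\limsup_{t\to\infty}\frac1t\log\big(L(\rho_t)-L(\rho^*)\big)\le\alpha\log q\le-\frac{2\alpha g^2}{\alpha^2+4g^2}.
\end{equation}
For $\alpha=2g$ we have $q=3/4$, and the right side of \eqref{eq:as} is $-g/2$.
\end{theorem}
\begin{proof}
\emph{Upper bounds.} For $\lambda\ge g$,
\[
\E\cos^2(\lambda\tau)=\frac{\alpha^2+2\lambda^2}{\alpha^2+4\lambda^2}\le q .
\]
So $\E Y_X^\circ\le q$. With $Z_k=X(a_k)D(a_k)^s$, Lemma \ref{lem:step} gives
\begin{equation}\label{eq:rec}
\E X(a_{k+1})\le q\,\E X(a_k)+C\,\E Z_k .
\end{equation}
We show that $\E Z_k$ decays strictly faster than $q^k$. The function $\lambda\mapsto\E[\cos^2\lambda\tau-|\cos\lambda\tau|^{2+2s}]$ is continuous and positive on $[g,\infty)$. As $\lambda\to\infty$ it tends to the average of $\cos^2-|\cos|^{2+2s}$ over a period, which is positive. Hence
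\[
q_s:=\sup_{\lambda\ge g}\E|\cos\lambda\tau|^{2+2s}<q .
\]
Jensen's inequality gives $\E(Y_X^\circ)^{1+s}\le q_s$ for both choices of $X$. By H\"older's inequality, $\E[Y_X^\circ(Y_D^\circ)^s]\le q_s$. All ratios lie in $[0,1]$ and $s\le1$, so Lemma \ref{lem:step} yields
\[
\E[Y_XY_D^s]\le q_s+\E|Y_X-Y_X^\circ|+\E|Y_D-Y_D^\circ|^s\le q_s+C\,D(a)^{s^2}.
\]
Fix $\tilde q\in(q_s,q)$, and choose $\gamma>0$ so that the right side is at most $\tilde q$ whenever $D(a)\le\gamma$.

Both $D(a_k)$ and $Z_k$ are nonincreasing. From step $k_*$ on, $Z_k$ therefore contracts by $\tilde q$ in conditional expectation at every step. Lemma \ref{lem:enter} with $p_0=\tilde q/2$ gives
\[
\E Z_k\le Z_0\Big(\sum_{n\le k}\PP(k_*=n)\,\tilde q^{\,k-n}+\PP(k_*>k)\Big)\le C\tilde q^{\,k}X(a_0).
\]
Inserting this into \eqref{eq:rec} and iterating,
\[
\E X(a_k)\le q^kX(a_0)\Big(1+\frac Cq\sum_{j\ge0}(\tilde q/q)^j\Big).
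\]
For $X=\En$ this is \eqref{eq:rateE}. For $X=D$ it gives \eqref{eq:rateD}, by \eqref{eq:D}.

\emph{Almost sure rate.} For $q'>q$, the series $\sum_k(q')^{-k}\En(a_k)$ has finite mean, so it converges almost surely. Also $L(\rho_t)\le L(\rho_k)$ for $t\ge t_k$, and $t_k/k\to1/\alpha$ almost surely. Letting $q'\downarrow q$ and using $\log q\le q-1$ proves \eqref{eq:as}.

\emph{Optimality.} Let $\varphi$ be a real normalized eigenfunction with eigenvalue $g$. It is bounded, so $a_0=\sqrt{1-\varepsilon^2}\,\psi^*+\varepsilon\varphi$ lies in $\K_A$ for small $\varepsilon$. For real $c$,
\[
T_\tau(\psi^*+\varepsilon c\varphi)=|\psi^*+\varepsilon ce^{-ig\tau}\varphi|=\psi^*+\varepsilon c\cos(g\tau)\varphi+\mathcal O(\varepsilon^2).
\]
Since $T_\tau$ is nonexpansive, induction gives $a_k=\psi^*+\varepsilon\prod_{j\le k}\cos(g\tau_j)\,\varphi+\mathcal O(\varepsilon^2)$ in $L^2$ for fixed $k$. Moreover $\En(a_k)\ge gD(a_k)$ and $\En(a_0)=gD(a_0)=g\varepsilon^2$. By Fatou's lemma,
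\[
\liminf_{\varepsilon\to0}\frac{\E X(a_k)}{X(a_0)}\ge q^k
\]
for every $k$ and both choices of $X$. This excludes any smaller factor.
\end{proof}

For large $\alpha$ the rate in \eqref{eq:as} is about $2g^2/\alpha$, which has the quadratic dependence on $g$ of Remark \ref{rem:hess}. Keeping the momentum for a time of order $1/g$ is what makes the dependence linear.

\begin{remark}[The prefactor must depend on the potential]\label{rem:tunnel}
Suppose $\|(H-\lambda)a_0\|\le\eta$ for some real $\lambda$. Then $\|T_\tau a_0-a_0\|\le\eta\tau$, and nonexpansiveness gives $\|a_k-a_0\|\le\eta t_k$. On $\T$, take $U=0$ on two separated intervals of lengths $1$ and $2$, and $U=M$ elsewhere. As $M\to\infty$ the gap tends to $3\pi^2/8$. Let $a_0$ be the ground state of the narrow square well on the line, cut off inside the barrier and normalized. It has bounded energy, it is almost orthogonal to $\psi^*$, and $\eta=\mathcal O(e^{-c\sqrt M})$. The flow needs an exponentially long time to leave it. So $C$ cannot be bounded in terms of $d$, $g$, $\alpha$ and $A$ alone.
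\end{remark}

\subsection{A dimension-free bound}
In Remark \ref{rem:tunnel}, the trapped mass sits where $\psi^*$ is negligible. We now use an error that discounts such regions. The \emph{mixed distribution}
\[
m_k=\frac{a_k\psi^*}{B(a_k)}
\]
is the law sampled by diffusion Monte Carlo with trial function $a_k$. It is close to $\rho^*$ in total variation exactly when $a_k/(B(a_k)\psi^*)$ is close to one in $L^1(\rho^*)$.

We need the complex uniform convexity of $L^1$. The following form and its proof are classical; see \cite{HP}. In this subsection $\|\cdot\|_1$ and $\|\cdot\|_2$ are the norms of $L^1(\rho^*)$ and $L^2(\rho^*)$.

\begin{lemma}\label{lem:hardy}
Let $G$ be a bounded holomorphic function on a strip, with values in $L^2(\rho^*)$. Let $\omega$ be harmonic measure at an interior point $z_0$. If $\|G\|_1=1$ a.e.\ on the boundary, then
\[
\int\|G-G(z_0)\|_1\,d\omega\le2\big(1-\|G(z_0)\|_1^2\big)^{1/2}.
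\]
\end{lemma}
\begin{proof}
Map the strip to the disc so that $z_0$ goes to $0$. Expanding $G$ in a power series shows that, for a.e.\ $x$, the scalar function $f=G(\cdot)(x)$ lies in the Hardy space $\mathcal H^2\subset\mathcal H^1$. Let $M=\int|f|\,d\omega$, and suppose $M>0$. By Riesz factorization, $f=f_1f_2$ with $f_j\in\mathcal H^2$ and $\int|f_j|^2d\omega=M$. Both factors satisfy $|f_j(0)|^2\le M$, so both satisfy $|f_j(0)|^2\ge|f(0)|^2/M$. Hence $\int|f_j-f_j(0)|^2d\omega\le M-|f(0)|^2/M$. Writing
\[
f-f(0)=(f_1-f_1(0))f_2+f_1(0)(f_2-f_2(0)),
\]
we obtain $\int|f-f(0)|\,d\omega\le2(M-|f(0)|)^{1/2}(M+|f(0)|)^{1/2}$. Integrate in $x$, and use Cauchy--Schwarz and $\int M\rho^*=1$.
\end{proof}

\begin{theorem}\label{thm:free}
Let Assumption \ref{as:gen} hold, let $L(\rho_0)<\infty$, and put $B_0=\int\sqrt{\rho_0\rho^*}$. For all $\alpha>0$ and $K\ge1$,
\begin{equation}\label{eq:free}
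\frac1K\sum_{k=1}^K\E\,\TV(m_k,\rho^*)\le8\sqrt{\frac{\log(1/B_0)}K}+\frac6{B_0}\,e^{-\pi g/(2\alpha)} .
\end{equation}
If in addition $H$ has compact resolvent, then $\sqrt{\rho_k}\to\sqrt{\rho^*}$ in $L^2$ almost surely.
\end{theorem}
\begin{proof}
Consider one step from $a$. Put
\[
B=B(a),\qquad \ell=\E\log\frac{B(T_\tau a)}B,\qquad \epsilon=\frac{e^{-\pi g/(2\alpha)}}B .
\]
On the strip $-\pi/\alpha\le\im z\le0$ define $F(z)=e^{-izH}a/\psi^*$. As a function with values in $L^2(\rho^*)$, it is continuous on the strip and holomorphic inside. It satisfies $\|F\|_2\le1$ and $\int F\rho^*=B$. Hence $B\le\|F\|_1\le1$.

Let $z_0=-i\pi/(2\alpha)$. Harmonic measure $\omega$ at $z_0$ has density $\alpha/(2\pi\cosh(\alpha\re z))$ on each boundary line. Since $e^{-y}\le1/\cosh y\le2e^{-y}$ for $y\ge0$, every even function $h\ge0$ on the real line satisfies
\begin{equation}\label{eq:compare}
\frac1\pi\,\E h(\tau)\le\int_\R h\,d\omega\le\frac2\pi\,\E h(\tau).
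\end{equation}
On the real line, $\|F(\tau)\|_1=B(T_\tau a)$, and $T_{-\tau}a=T_\tau a$ because $a$ and $H$ are real. On the lower line, the gap gives $\|F\|_1^2\le\|F\|_2^2\le B^2(1+\epsilon^2)$. Therefore
\[
\Gamma:=\int\log\frac{\|F\|_1}B\,d\omega\le\frac{2\ell}\pi+\frac{\epsilon^2}4 .
\]
Let $O$ be the bounded scalar outer function with boundary modulus $B/\|F\|_1$ and $O(z_0)>0$. Then $O(z_0)=e^{-\Gamma}$. The function $G=OF/B$ has $\|G\|_1=1$ on the boundary, and $\|G(z_0)\|_1\ge e^{-\Gamma}$. By Lemma \ref{lem:hardy},
\[
\int\|G-G(z_0)\|_1\,d\omega\le2(1-e^{-2\Gamma})^{1/2}\le2\sqrt{2\Gamma}.
\]
The gap also gives $\|G(z_0)-e^{-\Gamma}\|_1\le\|F(z_0)-B\|_2/B\le\epsilon$.

For real $\tau$, the function $|G(\tau)|$ is the density with respect to $\rho^*$ of the mixed distribution $m(\tau)$ of $T_\tau a$. A probability density $f$ with respect to $\rho^*$ satisfies $\|f-1\|_1\le2\|f-c\|_1$ for every constant $c$. Thus
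\[
\TV(m(\tau),\rho^*)\le\big\||G(\tau)|-e^{-\Gamma}\big\|_1\le\|G(\tau)-G(z_0)\|_1+\epsilon .
\]
Applying \eqref{eq:compare} to $h=(\TV(m(\tau),\rho^*)-\epsilon)_+$, we get
\[
\E\,\TV(m(\tau),\rho^*)\le\epsilon+2\pi\sqrt{2\Gamma}\le4\sqrt{\pi\ell}+(1+\sqrt2\,\pi)\epsilon\le8\sqrt\ell+6\epsilon .
\]
Use this conditionally with $a=a_0,\dots,a_{K-1}$. We have $B(a_k)\ge B_0$, and the expectations of the corresponding $\ell$ sum to $\E\log(B(a_K)/B_0)\le\log(1/B_0)$. Jensen's inequality gives \eqref{eq:free}.

The last assertion follows from Lemma \ref{lem:enter}, since $D(a_k)$ is nonincreasing.
\end{proof}

Given $\varepsilon\in(0,1)$, put $\ell_0=\log(12/(\varepsilon B_0))$, $\alpha=\pi g/(2\ell_0)$ and $K=\lceil256\,\ell_0/\varepsilon^2\rceil$. The right side of \eqref{eq:free} is then at most $\varepsilon$, and the expected flow time is
\[
K/\alpha=\mathcal O\big(g^{-1}\varepsilon^{-2}\ell_0^2\big).
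\]
An overlap that is exponentially small in the number of particles therefore costs only a polynomial factor.

\subsection{Convergence of the parametric scheme}
\begin{theorem}\label{thm:param}
Let Assumption \ref{as:torus} hold. Suppose that almost surely the parameters satisfy \eqref{eq:eta}, with a deterministic $\eta$, and $L(\rho_{\theta_k})-L(\rho^*)\le A$ for all $k$. Suppose also that $\theta_k$ is independent of $(\tau_j)_{j>k}$. For every $r\in(\sqrt q,1)$ there is $C=C(H,\alpha,A,r)$ such that
\[
\E\,\|\sqrt{\rho_{\theta_k}}-\sqrt{\rho^*}\|\le C\,(r^k+\eta)\qquad\text{for all }k .
\]
The constant does not depend on the parametrization.
\end{theorem}
\begin{proof}
Let $e_k$ be the left side, and let $C_1$ be the constant in \eqref{eq:rateD}. Choose $n\ge1$ with $(C_1q^n)^{1/2}\le r^n$. Run the exact flow for $n$ steps from $\rho_{\theta_k}$, using the times $\tau_{k+1},\dots,\tau_{k+n}$. By Proposition \ref{prop:proj}(b), its amplitude ends within $\eta(t_{k+n}-t_k)$ of $\sqrt{\rho_{\theta_{k+n}}}$. Applying \eqref{eq:rateD} conditionally on $\theta_k$ gives
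\[
e_{k+n}\le r^ne_k+n\eta/\alpha .
\]
Since $e_k\le\sqrt2$ for all $k$, iteration proves the claim.
\end{proof}

\section{Conclusion}
With momentum resets, the accelerated Wasserstein flow for the ground state problem exists globally and is nonexpansive in the Hellinger distance. On the torus, with bounded or Coulomb potentials, it converges from every density of finite energy with exactly the factor predicted by its linearization. Its rate is then linear in the spectral gap, like that of imaginary-time evolution, although it only transports mass.

Three questions are not settled here. We do not prove convergence for the deterministic friction in \eqref{eq:ARG}. For molecules in the whole space we control only the mixed distribution. Finally, Theorem \ref{thm:param} takes the residual $\eta$ as given, and we do not bound it for a specific network.

\begin{thebibliography}{99}
\bibitem{AM} P. Antonelli and P. Marcati. On the finite energy weak solutions to a system in quantum fluid dynamics. \emph{Comm. Math. Phys.} 287, 2009.
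\bibitem{AMZ} P. Antonelli, P. Marcati and H. Zheng. The time-relaxation limit for weak solutions to the quantum hydrodynamics system. arXiv:2412.16800.
\bibitem{Bourgain} J. Bourgain. Fourier transform restriction phenomena for certain lattice subsets and applications to nonlinear evolution equations, I. \emph{Geom. Funct. Anal.} 3, 1993.
\bibitem{BD} J. Bourgain and C. Demeter. The proof of the $l^2$ decoupling conjecture. \emph{Ann. of Math.} 182, 2015.
\bibitem{BZ} N. Burq and H. Zhu. Observability of Schr\"odinger propagators on tori in rough settings. arXiv:2509.23965.
\bibitem{CF} Q. Chauleur and E. Faou. Around plane waves solutions of the Schr\"odinger--Langevin equation. arXiv:2111.01487.
\bibitem{CLTW} S. Chen, Q. Li, O. Tse and S. J. Wright. Accelerating optimization over the space of probability measures. \emph{J. Mach. Learn. Res.} 26, 2025.
\bibitem{Fischer} J. Fischer. Uniqueness of solutions of the Derrida--Lebowitz--Speer--Spohn equation and quantum drift-diffusion models. \emph{Comm. Partial Differential Equations} 38, 2013.
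\bibitem{FW} Q. Fu and A. Wibisono. Hamiltonian descent algorithms for optimization: accelerated rates via randomized integration time. arXiv:2505.12553.
\bibitem{GST} U. Gianazza, G. Savar\'e and G. Toscani. The Wasserstein gradient flow of the Fisher information and the quantum drift-diffusion equation. \emph{Arch. Ration. Mech. Anal.} 194, 2009.
\bibitem{HP} U. Haagerup and G. Pisier. Factorization of analytic functions with values in non-commutative $L_1$-spaces and applications. \emph{Canad. J. Math.} 41, 1989.
\bibitem{HHS} M. Hoffmann-Ostenhof, T. Hoffmann-Ostenhof and T. {\O}stergaard S{\o}rensen. Electron wavefunctions and densities for atoms. \emph{Ann. Henri Poincar\'e} 2, 2001.
\bibitem{Jarnik} V. Jarn\'ik. \"Uber die Gitterpunkte auf konvexen Kurven. \emph{Math. Z.} 24, 1926.
\bibitem{Kostin} M. D. Kostin. On the Schr\"odinger--Langevin equation. \emph{J. Chem. Phys.} 57, 1972.
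\bibitem{LZXW} C. Li, S. Zhu, Z. Xie and Z. Wen. Accelerated natural gradient method for parametric manifold optimization. arXiv:2504.05753.
\bibitem{Martyn} J. M. Martyn, R. Rofougaran, S. Stein and D. Luo. High-accuracy neural-network quantum states via randomized real-time dynamics. arXiv:2611.26587.
\bibitem{MSS} D. Matthes, G. Savar\'e and A. Schlichting. Maximal monotonicity and contraction semigroup for the quantum drift-diffusion (Derrida--Lebowitz--Speer--Spohn) equation. arXiv:2608.16792.
\bibitem{Monmarche} P. Monmarch\'e. Nesterov acceleration for the Wasserstein minimization of displacement-convex free energies. arXiv:2605.13186.
\bibitem{WQMC} K. Neklyudov, J. Nys, L. Thiede, J. Carrasquilla, Q. Liu, M. Welling and A. Makhzani. Wasserstein quantum Monte Carlo: a novel approach for solving the quantum many-body Schr\"odinger equation. arXiv:2307.07050.
\bibitem{Nylof} J. Nyl\"of, S. Nietert, J. Pallage, G. Ferrari-Trecate, D. Kuhn and J. Lygeros. An accelerated proximal gradient method for Wasserstein space. arXiv:2611.08468.
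\bibitem{RS} M. Reed and B. Simon. \emph{Methods of Modern Mathematical Physics IV: Analysis of Operators}. Academic Press, 1978.
\bibitem{vR} M.-K. von Renesse. An optimal transport view of Schr\"odinger's equation. \emph{Canad. Math. Bull.} 55, 2012.
\bibitem{TLG} J. Tang, Q. Li and W. Gangbo. Nesterov acceleration in optimizing over probability measures. arXiv:2607.23008.
\bibitem{TPL} A. R. Teel, J. I. Poveda and J. Le. First-order optimization algorithms with resets and Hamiltonian flows. \emph{IEEE Conference on Decision and Control}, 2019.
\bibitem{Ushiyama} K. Ushiyama, Y. Feng, K. Fujii, Y. Fujimoto and N. Isobe. Wasserstein accelerated proximal gradient algorithms. arXiv:2611.03524.
\bibitem{WangLi} Y. Wang and W. Li. Accelerated information gradient flow. \emph{J. Sci. Comput.} 90, 2022.
\bibitem{Zheng} H. Zheng. Large-norm solutions and the relaxation-time limit for quantum hydrodynamics on the two-dimensional torus. arXiv:2602.21804.
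\end{thebibliography}
\end{document}
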